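# Brave Coverage of Partial Observations Has No Complexity Dichotomy unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract** In brave induction, a hypothesis $H$ covers an observation $O$ under background knowledge $B$ if some minimal model of $B\wedge H$ satisfies $O$. We study this test when $H$ is fixed, $B$ is a set of facts over predicates that $H$ does not define, and $O$ is any set of ground literals. For guarded hypotheses with unary head predicates, the corresponding tests of explanatory induction and of learning from satisfiability obey a complexity dichotomy. We prove that the brave test does not, unless P = NP. Hypotheses with two variables per clause and one binary predicate already give an infinite chain of degrees strictly between P and the NP-complete problems. Under the same assumption, the tractable hypotheses are not recursively enumerable, and the trichotomy for Boolean minimal inference does not extend to finite domains. Intermediate cases occur for general circumscription over a fixed partial order, and over a fixed linear order when all variables are minimized.

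**Keywords** brave induction · minimal models · circumscription · constraint satisfaction · NP-intermediate problems

## 1 Introduction

### 1.1 The Cost of a Coverage Test

*Brave induction* was introduced by Sakama and Inoue (2009) for learning from incomplete information. It accepts a hypothesis $H$ when

$$B\wedge H \text{ has a minimal model that satisfies } O. \tag{1}$$

They showed that (1) is $\Sigma_2^P$-complete for propositional theories. They left efficient procedures, inductive bias and a circumscriptive version of the framework for future work.

A learned hypothesis is usually a small first-order theory, while the data are large. The relevant question is therefore which *fixed* hypotheses can be tested efficiently.

*Example 1.1* Consider

$$H_1:\ day(x)\vee night(x)\leftarrow nurse(x),\qquad H_2:\ watched(x)\vee watched(y)\leftarrow road(x,y).$$

For $H_1$, a set of observed literals can be tested one nurse at a time. For $H_2$ the test is NP-hard. Given a CNF formula, join every literal by a road to its complement and to the clauses containing it, and observe that all clauses are watched. In a minimal model each watched clause needs an unwatched neighbour. Such a model exists iff the formula is satisfiable.

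### 1.2 Dichotomy Theorems

There are good reasons to expect a classification of such hypotheses. Their models are the solutions of a constraint satisfaction problem (CSP) over a fixed finite domain. Every CSP given by finitely many relations on a finite domain is in P or NP-complete (Bulatov 2017; Zhuk 2020).

Minimality does not obstruct classification over the Boolean domain. There, inference from minimal models is always in P, coNP-complete or $\Pi_2^P$-complete (Durand *et al.* 2012). The extension to larger domains was begun by Nordh and Jonsson (2004), and Wrona (2019) obtained the same trichotomy for conservative languages.

### 1.3 Main Result

We show that no such classification exists if P ≠ NP. There is a hypothesis whose coverage problem is outside P even for observations consisting of one atom, and is not NP-hard even for arbitrary sets of observed literals. It uses one binary predicate and two variables. It has no function symbols, equality or default negation.

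The difficult part is the upper bound. The usual way to refute a dichotomy is to guess an auxiliary colouring that exposes every malformed input. An observation, however, can prescribe that colouring on any part of the data. Malformed parts then go undetected and can be wired into arbitrary circuits. We construct hypotheses for which such circuits give no additional power.

### 1.4 Outline of the Paper

Section 2 gives the framework and proves dichotomies for three neighbouring problems. Section 3 relates minimal models to a choice problem for definite programs. Section 4 contains the main construction. Section 5 derives the complexity results, and Section 6 transfers them to circumscription. Section 7 discusses related work and limitations, and Section 8 concludes.

## 2 Coverage by a Fixed Hypothesis

### 2.1 Logical Framework

A finite vocabulary consists of *background predicates* and unary *defined predicates*. There are no function symbols and no equality.

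**Definition 2.1 (guarded monadic hypothesis)** A *guarded monadic hypothesis* is a finite set of constant-free clauses

$$A_1\vee\dots\vee A_l\leftarrow G\wedge A_{l+1}\wedge\dots\wedge A_n\qquad(n\ge l\ge1).$$

The $A_i$ are defined atoms. The *guard* $G$ is a background atom whose arguments are distinct variables and include all variables of the clause. The hypothesis is *simple* if one background predicate is binary and all the others are unary.

A *database* $B$ is a finite set of ground background atoms. Its *elements* are the constants occurring in it. Two elements are adjacent if they share a fact, and this defines the connected components of $B$.

**Definition 2.2 (coverage problem)** $\mathrm{Brave}(H)$ is the problem of deciding (1), given a database $B$ and a finite set $O$ of ground literals. Models are Herbrand models over the constants of $B$ and $O$.

In a minimal model the background atoms are exactly those of $B$, and no atom holds of a constant outside $B$. Since clauses are guarded, the minimal models are the unions of one minimal model for each component.

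We write $\le_T$ and $\equiv_T$ for polynomial-time Turing reducibility and equivalence.

### 2.2 Three Dichotomies

The following proposition locates our result. It is not used in the main proof. Its first two items are standard consequences of the CSP dichotomy (compare Bienvenu *et al.* 2014).

**Proposition 2.1** *(neighbouring problems) Fix a guarded monadic $H$, and let $B$ range over databases.*

1. *For sets $O$ of ground literals, deciding whether $B\wedge H\wedge O$ is consistent (learning from satisfiability) is in P or NP-complete.*
2. *For sets $O$ of ground literals, deciding whether $B\wedge H\models O$ (explanatory induction) is in P or coNP-complete.*
3. *For sets $O$ of ground clauses, deciding (1) is in P or NP-hard.*

*Proof* Let $\mathbb T$ be the structure whose elements are the sets of defined predicates. A background predicate holds of the tuples that satisfy all clauses it guards. Models with background part $B$ correspond to homomorphisms $B\to\mathbb T$, which we call solutions.

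(1) Add the positive background literals of $O$ to $B$ and check the negative ones. What remains is the CSP of $\mathbb T$ expanded by the unary relations $\{d:p\in d\}$ and $\{d:p\notin d\}$.

(2) No negative literal is entailed, and a background atom is entailed only if it is in $B$. A defined atom $p(c)$ is not entailed iff some solution maps $c$ into $S_p=\{d:p\notin d\}$. Write $d\preceq d'$ if an endomorphism of $\mathbb T$ maps $d$ to $d'$. It suffices to try the $\preceq$-maximal members $d$ of $S_p$.

Deciding whether $c$ can be mapped to $d$ is equivalent to the CSP of $(\mathbb T,\{d\})$, by identifying all elements constrained to $d$. If all these CSPs are in P, so is entailment. Otherwise take an NP-complete one, and glue a copy of $\mathbb T$ to $B$ by identifying $d$ with $c$. By maximality, the result has a solution mapping $c$ into $S_p$ iff $B$ has one mapping $c$ to $d$.

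(3) Suppose that some database has two minimal models, and take an atom on which they differ. In disjoint copies of the database, the copies of this atom take their values independently. Clauses over them express satisfiability.

Otherwise every database has a least solution. The least solution $\mu$ for $\mathbb T^2$ preserves all relations of $\mathbb T$. It lies below both projections, so $\mu(a,b)\subseteq a\cap b$. Hence every nonempty set of tuples closed under $\mu$ has a least member. Arc consistency on $B$ gives $\mu$-closed domains containing the values of all solutions, and each restricted relation projects onto its domains. The least members of the domains therefore form the least solution. Evaluate $O$ on it. □

### 2.3 Satisfiability with a Budget

A *system* is a finite set of constraints $R(v_1,v_2,v_3)$ on Boolean variables, where $R\subseteq\{0,1\}^3$ is arbitrary and each variable occurs at most once in each of the three positions.

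**Definition 2.3 (budget)** A *budget* is a function $k:\mathbb N\to\mathbb N$ with $k(n)\le n$ that is computable in polynomial time from $1^n$. Put

$$\mathrm{SAT}_k=\{(1^n,\Phi):\Phi\text{ is a satisfiable system with at most }k(n)\text{ constraints}\}.$$

For $k(n)=n$ this problem is NP-complete. Indeed, satisfiability is NP-complete for clauses of size at most three with at most three occurrences of each variable (Tovey 1984). Pad each clause to three variables with fresh dummy variables. The incidence graph is bipartite of maximum degree three, so by König's theorem it has a proper edge colouring with three colours. Use the colours as positions.

We shall construct, for every budget $k$, a simple hypothesis whose coverage problem is equivalent to $\mathrm{SAT}_k$.

## 3 Minimal Models and Choices

### 3.1 Test Programs

**Definition 3.1 (test program)** A *test program* $\Pi$ is a finite set of constant-free definite clauses. Each head is a unary *signal* atom or the nullary atom $goal$. Each body consists of background atoms, signal atoms and *bit atoms* $b_0(x)$, $b_1(x)$. Every variable occurs in a background atom, and the incidence multigraph of the variables and background atoms of a clause is a tree.

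A one-variable clause without a background atom abbreviates its copies with each possible background atom on that variable and fresh further variables.

Let $f$ assign a bit to each element of $B$. Then $\Pi$ *accepts* $(B,f)$ if it derives $goal$ from $B$ and the atoms $b_{f(c)}(c)$.

**Definition 3.2 (choice problem)** An instance of $\mathrm{Poss}(\Pi)$ is a database $B$ with a partial assignment $\pi$ of bits to its elements. Elements in the domain of $\pi$ are *pinned*, and the others are *free*. The question is whether $\Pi$ accepts $(B,f)$ for some total extension $f$ of $\pi$, called a *completion*.

Call $\Pi$ *simple* if it has one binary background predicate and otherwise unary ones, and every clause has exactly one background atom and a bit atom on each variable.

**Lemma 3.1** *(simple form) For every test program $\Pi$ there is a simple one $\Pi'$ with $\mathrm{Poss}(\Pi')\le_T\mathrm{Poss}(\Pi)$. Moreover, a connected $B$ can be transformed in polynomial time into a connected $B'$ such that $(B,\emptyset)\in\mathrm{Poss}(\Pi)$ iff $(B',\emptyset)\in\mathrm{Poss}(\Pi')$.*

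*Proof* Replace each background atom $G(x_1,\dots,x_r)$ with $r\ge2$ by the pattern

$$\bigwedge_{i=1}^r E(t,u_i)\wedge U_{G,i}(u_i)\wedge E(u_i,x_i),$$

where $t$ and the $u_i$ are fresh variables. On any database, the new program behaves as $\Pi$ does on the database obtained by keeping the old unary facts and decoding all matches of the patterns. Conversely, every $B$ is the decoding of the database $B'$ in which each non-unary fact is replaced by its pattern on fresh constants.

The bodies are still trees. Root each body at its head variable, or anywhere if the head is $goal$. Evaluate it from the leaves, one background atom at a time, with a new signal for each intermediate result. Finally, whenever a variable $x$ has no bit atom, split the clause into a copy with $b_0(x)$ and a copy with $b_1(x)$. These steps preserve acceptance. □

### 3.2 The Hypothesis of a Test Program

The next translation uses the saturation technique of Eiter and Gottlob (1995). Let $\Pi$ be simple, and let $\mathcal U$ consist of its signals together with $b_0$ and $b_1$. The hypothesis $H(\Pi)$ has the defined predicates $s$ and $p^+,p^-$ for $p\in\mathcal U$. For each guard $G$ and all variables $z,z'$ of $G$, it contains

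$$p^+(z)\vee p^-(z)\leftarrow G\qquad(p\in\mathcal U),\tag{2}$$

$$s(z')\leftarrow G\wedge s(z),\tag{3}$$

$$q(z)\leftarrow G\wedge s(z)\qquad(q\text{ defined},\ q\ne b_0^-,b_1^-),\tag{4}$$

$$b_0^-(z)\vee b_1^-(z)\leftarrow G\wedge s(z).\tag{5}$$

For a clause $p(z)\leftarrow G\wedge\Delta$ or $goal\leftarrow G\wedge\Delta$ of $\Pi$, it contains respectively

$$s(x)\leftarrow G\wedge\Delta^+\wedge p^-(z)\qquad\text{or}\qquad s(x)\leftarrow G\wedge\Delta^+.\tag{6}$$

Here $x$ is the first variable of $G$, and $\Delta^+$ adds the superscript $+$ to each predicate of $\Delta$. Thus $H(\Pi)$ is a simple hypothesis.

Let $B$ be connected. A set $J$ of $\mathcal U$-atoms on its elements is *quiet* if $B\cup J$ is a model of $\Pi$ in which $goal$ is false. An element may have any number of bit atoms in $J$. Put

$$M_J=B\cup\{p^+(c):p(c)\in J\}\cup\{p^-(c):p(c)\notin J\}.$$

For a total bit assignment $f$, let $M_f$ consist of $B$ and all defined atoms on its elements except the atoms $b^-_{f(c)}(c)$.

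**Lemma 3.2** *(minimal models) The minimal models of $B\wedge H(\Pi)$ are the $M_J$ with $J$ quiet and the $M_f$ such that $\Pi$ accepts $(B,f)$.*

*Proof* Every $M_f$, and every $M_J$ with $J$ quiet, is a model. Consider any model $M$. If $s$ holds of some element of $B$, then it holds of all by (3), and $M$ contains some $M_f$ by (4) and (5). Otherwise, for each $p$ and $c$, choose one of the atoms $p^+(c)$, $p^-(c)$ in $M$, as (2) allows. This gives some $M_J\subseteq M$, and $J$ is quiet by (6).

Distinct models of the same kind are incomparable, and no $M_f$ is contained in an $M_J$. Finally, $M_J\subseteq M_f$ iff $J$ contains every $b_{f(c)}(c)$. Such a quiet $J$ exists iff $\Pi$ does not accept $(B,f)$. □

**Proposition 3.3** *(coverage as choice) $\mathrm{Brave}(H(\Pi))$ is in NP, and $\mathrm{Brave}(H(\Pi))\le_T\mathrm{Poss}(\Pi)$. For an element $c$ of a connected $B$, the observation $\{s(c)\}$ is covered iff $(B,\emptyset)\in\mathrm{Poss}(\Pi)$.*

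*Proof* Literals on background predicates or on constants outside $B$ are evaluated directly. Treat each component separately. Whether some $M_J$ with $J$ quiet satisfies the observed literals is a Horn satisfiability problem. On the models $M_f$, each literal is always true, is always false, or prescribes one value $f(c)$. Hence one query to $\mathrm{Poss}(\Pi)$ handles them. The other assertions follow directly from Lemma 3.2. □

## 4 A Test Program for Each Budget

Two considerations guide the construction. First, a program can detect that two walks which ought to end at the same element do not, provided that one endpoint is free. It simply accepts when the endpoints have different bits.

Second, no such control is possible among pinned elements. The input can collect any signals that reach them and combine these in a monotone circuit. We therefore arrange that all signals depending on a group of free bits are best served by one and the same choice of these bits.

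### 4.1 The Program

Fix a budget $k$. We first encode it by words with a local rule.

**Lemma 4.1** *(computation words) There are a finite alphabet $\Sigma$ containing distinct letters $\#,\triangleright,\sqcup,\triangleleft$, a set of* slot *letters, a map $\delta:\Sigma^3\to\Sigma$, and a strictly increasing polynomial $\rho(n)\ge n+4$ with the following property. For $m\ge4$, define an infinite word $w^m$ by*

$$w^m_1\cdots w^m_m=\#\,\triangleright\,\sqcup^{m-4}\,\triangleleft\,\#,\qquad w^m_t=\delta(w^m_{t-m},w^m_{t-m+1},w^m_{t-m+2})\quad(t>m).$$

*If $m=\rho(n)$, then $w^m$ has exactly $k(n)$ occurrences of slot letters, all within a prefix of length polynomial in $n$. For other $m$ it has none.*

*Proof* Choose $\rho(n)-2$ to exceed the space needed to compute $k(n)$. Take a deterministic one-tape machine that works on $m-2$ initially blank cells with marked ends. It tests whether $m=\rho(n)$ for some $n$. If so, it computes $k(n)$ and spends exactly $k(n)$ steps in a distinguished state. Then it idles forever. With a large enough tape alphabet, the work fits on the tape and takes polynomial time.

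Let $w^m=\#C_0\#C_1\#\cdots$ list the configurations, with $\triangleright$ denoting the left end cell scanned in the initial state. Consecutive configurations start $m-1$ positions apart. Each letter is determined by the corresponding letter of the previous configuration and its two neighbours. The slot letters are those carrying the distinguished state. □

The program $\Pi_k$ has the following background predicates:

- unary $First$, $Last$, $Lab_a$ for $a\in\Sigma$, and $Chk_R$ for $R\subseteq\{0,1\}^3$;
- binary $Next$ and $Back$;
- ternary $Rung$.

"Successor" and "predecessor" refer to $Next$. An element satisfying $Lab_a$ has the *label* $a$. A *rung* is a $Rung$ fact. A *check of type $R$* is a rung whose first argument satisfies $Chk_R$. A *level* is a class of the equivalence relation generated by sharing a rung.

In the intended database, each Boolean variable is a $Next$-path labelled by a prefix of $w^m$, and $Back$ points $m$ positions back. Rungs join the paths at equal heights, and each level carries one check.

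We describe walks by regular expressions. The steps $\mathsf{next}$ and $\mathsf{prev}$ follow a $Next$ fact forwards and backwards, and $\mathsf{back}$ and $\mathsf{back}^{-1}$ do the same for $Back$. The step $[i\,j]$ moves from the $i$th to the $j$th argument of a rung. The step $U?$ stays at an element satisfying $U$. Put

$$\ell=\Big(\bigcup_{i,j}[i\,j]\Big)^*,$$

$$\mathsf{init}=Lab_\#?\ \mathsf{next}\ Lab_\triangleright?\ (\mathsf{next}\ Lab_\sqcup?)^*\ \mathsf{next}\ Lab_\triangleleft?\ \mathsf{next}\ Lab_\#?.$$

The program has four parts.

**Identity tests.** Derive $goal$ if a walk of one of the following forms, for any $i,j,R,R'$, joins elements with different bits.

- (I1) $\mathsf{prev}\ \mathsf{next}$, or $\mathsf{next}\ \mathsf{prev}$.
- (I2) $First?\ \mathsf{init}\ \mathsf{next}\ \mathsf{back}$.
- (I3) $\mathsf{back}^{-1}\ \mathsf{prev}\ \mathsf{back}\ \mathsf{next}$.
- (I4) $[j\,i]\,[i\,j]$.
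- (I5) $[j\,i]\ \mathsf{prev}\ [i\,j]\ \mathsf{next}$, or $[j\,i]\ \mathsf{next}\ [i\,j]\ \mathsf{prev}$.
- (I6) $[i\,1]\ Chk_R?\ \ell\ Chk_{R'}?\ [1\,i]$.

**Alarms.** Derive $goal$, regardless of the bits, in each of the following cases.

- (A1) One element, or two arguments of one rung, carry two different labels.
- (A2) Elements $x,y$ are equal or share a rung, and either $First(x)$ holds and $y$ has a predecessor, or $Last(x)$ holds and $y$ has a successor.
- (A3) $Back(x,y)$, $Next(y,y')$ and $Next(y',y'')$ hold, the elements $y,y',y''$ have labels $a,a',a''$, and $x$ has a label other than $\delta(a,a',a'')$.
- (A4) $Chk_R$ and $Chk_{R'}$ with $R\ne R'$ both occur in one level.
- (A5) A check of type other than $\{0,1\}^3$ has an argument with a non-slot label.

**Certification.** Derive $cert(x)$, regardless of the bits, iff there is a $Next$-walk $c_1,\dots,c_h=x$ with $First(c_1)$ such that, for some $m$ with $4\le m\le h$:

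- every $c_t$ has a label and occurs in each of the three argument positions of $Rung$;
- $c_1,\dots,c_m$ carry the labels $\#\,\triangleright\,\sqcup^{m-4}\,\triangleleft\,\#$;
- every $c_t$ with $t>m$ has an outgoing $Back$ fact.

These three parts are expressible in a test program. Every local pattern is a tree. A regular expression is handled by one signal for each state of a finite automaton, duplicated in the identity tests to remember the starting bit.

**Signal rules.** A bracketed *bit condition* abbreviates one clause for each tuple of bits satisfying it.

- (S1) $fw(x)\leftarrow First(x)$
- (S2) $fw(y)\leftarrow Next(x,y)\wedge fw(x)\wedge[f(x)=f(y)]$
- (S3) $bw(x)\leftarrow Last(x)\wedge fw(x)\wedge cert(x)$
- (S4) $bw(x)\leftarrow Next(x,y)\wedge fw(x)\wedge bw(y)\wedge[f(x)=f(y)]$
- (S5) $tok(x)\leftarrow First(x)\wedge bw(x)$
- (S6) $tok(y)\leftarrow Next(x,y)\wedge tok(x)\wedge pass(x)\wedge bw(y)$
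- (S7) $pass(x_1)\leftarrow Rung(x_1,x_2,x_3)\wedge Chk_R(x_1)\wedge\bigwedge_i tok(x_i)\wedge[(f(x_1),f(x_2),f(x_3))\in R]$
- (S8) $pass(x_j)\leftarrow Rung(x_1,x_2,x_3)\wedge pass(x_i)$
- (S9) $goal\leftarrow Last(x)\wedge tok(x)\wedge pass(x)$

A forward and a backward sweep confirm that a path has a constant bit. A token then climbs the path and waits at each level for its check to pass.

### 4.2 Computation

We now solve $\mathrm{Poss}(\Pi_k)$ on an arbitrary instance $(B,\pi)$, using an oracle for $\mathrm{SAT}_k$. There are four steps.

**Step 1: Detecting defects**

Write $x\approx y$ if $x=y$ or both are pinned to the same bit. Some completion separates $x$ and $y$ iff $x\not\approx y$. Answer yes if an alarm applies, or if a walk of a form (I1)–(I6) joins elements $x\not\approx y$. This takes polynomial time.

Otherwise the instance is *clean*, which we assume from now on. Then $goal$ can be derived only by (S9). Moreover, every walk of a form (I1)–(I6) with a free endpoint is closed.

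A ground instance of a signal rule *fires* under a completion $f$ if its body holds in the least model for $f$. A completion $g$ *dominates* $f$ if $g$ satisfies the bit condition of every instance that fires under $f$. In that case, induction on derivations shows that $g$ is accepted whenever $f$ is.

**Step 2: Finding the real choices**

By (I1), the successors of an element, if there are any, are either a single free element or pinned elements with one common bit. The same holds for predecessors. Thus $Next$ divides the free elements into cycles and maximal paths, which we call *segments*.

A cycle has no $Next$ fact to or from an outside element. For a path $u_1,\dots,u_r$, such facts can only enter $u_1$ or leave $u_r$, and their other ends are pinned. By (A2), only an element without predecessors can satisfy $First$, and only one without successors can satisfy $Last$.

**Definition 4.1 (column, normal completion)** A *column* is a path segment with $First(u_1)$, $Last(u_r)$ and $cert(u_r)$. Every other path segment has a *forced bit*. This is the bit of the predecessors of $u_1$ if there are any, otherwise the bit of the successors of $u_r$ if there are any, and otherwise $0$. The forced bit of a cycle is $0$. A completion is *normal* if it is constant on each column and gives every other segment its forced bit.

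**Lemma 4.2** *(normalization) Every completion $f$ is dominated by a normal completion.*

*Proof* Let $g$ be the normal completion that agrees with $f$ on the first element of each column. Consider the least model for $f$. Neither $fw$ nor $bw$ is derived on a cycle. On a path segment $u_1,\dots,u_r$ we have two facts.

(a) If $fw(u_i)$ holds, then $f(u_1)=\dots=f(u_i)$, and this is the bit of the predecessors of $u_1$ if there are any. This follows from (S1) and (S2).

(b) If $bw(u_i)$ holds, then $f=g$ on the whole segment. Indeed, $bw(u_r)$ and $fw(u_r)$ must hold, so $f$ is constant on the segment. If $u_1$ has predecessors, apply (a). If not, then $First(u_1)$ holds. Now $bw(u_r)$ comes either from (S3), in which case the segment is a column, or from (S4), in which case $f(u_r)$ is the forced bit.

Since $tok$ implies $bw$, fact (b) shows that $f$ and $g$ agree on the arguments of every firing instance of (S7).

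For a firing instance of (S2) or (S4), we have $Next(x,y)$, $fw(x)$ and $f(x)=f(y)$. We show that $g(x)=g(y)$.

- If both elements are pinned, their bits are unchanged.
- If both are free, they lie in one segment, on which $g$ is constant.
- If only $y$ is free, its forced bit is $\pi(x)$.
- If only $x$ is free, it ends a segment that is not a column. When the first element of that segment has predecessors, (a) gives $g(x)=f(x)=\pi(y)$. Otherwise the forced bit is $\pi(y)$. □

Call an element outside the columns *fixed*. All normal completions agree on the fixed elements. We may therefore regard the columns as Boolean variables and the normal completions as their assignments.

**Step 3: Recovering the structure**

We write $c_1,\dots,c_h$ for the *cells* of a column $c$, and call $t$ the *height* of $c_t$.

**Lemma 4.3** *(labels) The labels of a column spell a prefix of some $w^m$, of length at least $m$.*

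*Proof* Predecessors are unique along the column, so the walk witnessing $cert(c_h)$ is the column itself. By (A1), each cell has exactly one label. The first $m$ labels are those of $w^m$.

We claim that $Back(c_t,z)$ implies $z=c_{t-m}$ for $t>m$. For $t=m+1$ this follows from (I2). For larger $t$, certification and induction give $Back(c_{t-1},c_{t-1-m})$. Then $z,c_t,c_{t-1},c_{t-1-m},c_{t-m}$ is a walk of the form (I3), so $z=c_{t-m}$. Now (A3) enforces the recurrence for $w^m$. □

**Lemma 4.4** *(rungs) Suppose that a rung has a cell $c_t$ in position $i$ and a cell $d_{t'}$ in position $j$. Then $t=t'$, and the columns $c$ and $d$ have the same length and labels. For every height $u$, each rung with $c_u$ in position $i$ has $d_u$ in position $j$, and such a rung exists.*

*Proof* By (A2), $c_t$ is the last cell of its column iff $d_{t'}$ is. Suppose that neither is. By certification, some rung has $c_{t+1}$ in position $i$. Let $z$ be its $j$th argument. The walk $z,c_{t+1},c_t,d_{t'},d_{t'+1}$ has the form (I5), so $z=d_{t'+1}$.

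The same argument applies downwards. Hence the two columns begin together and end together, and they are joined in positions $i,j$ at every height. By (I4), $d_u$ is the only possible $j$th argument. The labels agree by (A1). □

A *cluster* is a connected component of the graph in which two columns are adjacent if they share a rung. By Lemma 4.4, the columns of a cluster $K$ spell the same word, and their cells of height $u$ lie in one level $\lambda_u$. We make no assumption about the rest of $\lambda_u$. It may contain fixed elements, cells of other heights and cells of other clusters.

Call $u$ *active* in $K$ if some check has a cell of $K$ of height $u$ as an argument. Each argument of this check is then fixed or is a cell of $K$ of height $u$. By (A4), all checks in $\lambda_u$ have the same type. By (I6), their corresponding arguments are related by $\approx$.

Consequently, on normal completions, **all checks in $\lambda_u$ have the same bit condition**. This condition is a constraint on the columns of $K$, which we denote by $\gamma_u$.

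**Step 4: Choosing a best completion**

**Lemma 4.5** *(a failed check cannot be bypassed) Let $f$ be normal. Suppose that an instance of (S7) fires under $f$ and has a cell of $K$ of height $u$ as an argument. Then $f$ satisfies $\gamma_t$ for every active $t\le u$.*

*Proof* For $t=u$, this is the bit condition of the instance. Suppose that $f$ violates $\gamma_t$ for an active $t<u$. Then no instance of (S7) in $\lambda_t$ fires. Since (S8) stays within a level, $pass$ is derived nowhere in $\lambda_t$.

In each column $c$ of $K$, the atom $tok(c_{t+1})$ can be derived only by (S6) from $c_t$, which requires $pass(c_t)$. By induction on height, no cell of $K$ above height $t$ receives $tok$. This contradicts the firing of the instance. □

For each cluster $K$, let $u_K\ge0$ be the largest number, at most the length of its columns, for which

$$\{\gamma_t: t\le u_K,\ t\text{ active}\}\tag{7}$$

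is satisfiable. Different clusters have disjoint sets of variables. Hence one normal completion $f^*$ satisfies (7) for all clusters.

**Lemma 4.6** *(optimality) The completion $f^*$ dominates every normal completion.*

*Proof* Every $Next$ fact that meets a column lies inside it. Thus the bit conditions of (S2) and (S4) have the same truth values under all normal completions. So do those instances of (S7) whose arguments are all fixed.

Any other instance of (S7) has the bit condition $\gamma_u$ of some cluster $K$. If it fires under a normal completion, then $u\le u_K$ by Lemma 4.5. So $f^*$ satisfies $\gamma_u$. □

**Proposition 4.7** *(upper bound) $\mathrm{Poss}(\Pi_k)\le_T\mathrm{SAT}_k$.*

*Proof* By Lemmas 4.2 and 4.6, a clean instance is positive iff $\Pi_k$ accepts $(B,f^*)$. Segments, clusters and constraints are computable in polynomial time. It remains to find $f^*$.

Consider a cluster that spells a prefix of $w^m$. Discard the constraints coming from checks of type $\{0,1\}^3$. By (A5), the others lie at heights with slot labels. If any remain, then $m=\rho(n)$ for some $n$, and their number is at most $k(n)$. Here $n\le m$, and $m$ is at most the number of elements of $B$.

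Take any subset of these constraints. If a column occurs in the same position in two of them, then by Lemma 4.4 they have exactly the same columns in the same positions. Replace the two by their conjunction, and repeat. Write each resulting constraint as a ternary one, with a fresh, ignored variable in every position not occupied by a column. The result is a system with at most $k(n)$ constraints, so one query to $\mathrm{SAT}_k$ decides its satisfiability.

This determines $u_K$. To find an assignment satisfying (7), fix the variables one at a time by shrinking a relation in which they occur. This does not increase the number of constraints. □

### 4.3 Encoding a System

**Proposition 4.8** *(lower bound) Given $1^n$ and a nonempty connected system $\Phi$ with at most $k(n)$ constraints, one can construct in polynomial time a connected database $B$ such that $\Phi$ is satisfiable iff $(B,\emptyset)\in\mathrm{Poss}(\Pi_k)$.*

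*Proof* Let $X$ be the set of variables and $T$ the set of argument triples of $\Phi$. Each position is missed by exactly $|X|-|\Phi|$ variables. Add that many triples to $T$, so that each variable occurs exactly once in each position.

Put $m=\rho(n)$. Take a polynomially bounded $h\ge m$ such that the first $h$ letters of $w^m$ include all its slots. The elements of $B$ are the pairs $(v,t)$ with $v\in X$ and $1\le t\le h$.

For each $v$, these elements form a $Next$-path labelled $w^m_1\cdots w^m_h$, with its ends marked by $First$ and $Last$. Add $Back((v,t),(v,t-m))$ for $t>m$. For each triple of $T$, add the corresponding rung at every height.

Assign distinct slot heights to the constraints. If $R(v_1,v_2,v_3)$ receives height $t$, add $Chk_R((v_1,t))$. At each remaining height, mark one element by $Chk_{\{0,1\}^3}$.

Since $\Phi$ is connected, the levels are the sets $X\times\{t\}$. Each contains exactly one check. Every element occurs in exactly one rung in each position. Hence all walks (I1)–(I6) are closed, and no alarm applies.

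The instance is therefore clean, and its columns are the paths of the variables. Under a normal completion every cell receives $bw$. The tokens pass height $t$ iff all checks up to height $t$ are satisfied. Thus (S9) fires iff the assignment satisfies $\Phi$. Lemma 4.2 completes the proof. □

## 5 Computational Complexity

**Theorem 5.1** *(main theorem) For every budget $k$ there is a simple guarded monadic hypothesis $H_k$ such that $\mathrm{Brave}(H_k)$ is in NP and*

$$\mathrm{Brave}(H_k)\equiv_T\mathrm{SAT}_k.$$

*The equivalence also holds when observations are restricted to single ground atoms. The hypothesis is computable from a polynomially clocked machine for $k$.*

*Proof* Let $H_k=H(\Pi_k')$, where $\Pi_k'$ is the simple form of $\Pi_k$. Membership in NP and the reduction to $\mathrm{SAT}_k$ follow from Proposition 3.3, Lemma 3.1 and Proposition 4.7.

Conversely, given $(1^n,\Phi)$, check the size of $\Phi$ and split it into connected components. Proposition 4.8, Lemma 3.1 and Proposition 3.3 turn each component into a coverage question with an observation $\{s(c)\}$. All the constructions are effective. □

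To obtain intermediate budgets we use the delayed diagonalization of Ladner (1975).

**Lemma 5.2** *(smaller budgets) If $\mathrm{SAT}_k\notin\mathrm P$, then there is a budget $k'$ with $\mathrm{SAT}_{k'}\notin\mathrm P$, $\mathrm{SAT}_{k'}\le_T\mathrm{SAT}_k$ and $\mathrm{SAT}_k\not\le_T\mathrm{SAT}_{k'}$.*

*Proof* We define a nondecreasing function $g$. Put $k'(n)=k(n)$ if $g(n)$ is even, and $k'(n)=0$ otherwise. Enumerate the polynomially clocked oracle machines as $M_0,M_1,\dots$.

Requirement $2e$ asks for an input on which $M_e$ with the empty oracle errs about $\mathrm{SAT}_{k'}$. Requirement $2e+1$ asks for an input on which $M_e$ with oracle $\mathrm{SAT}_{k'}$ errs about $\mathrm{SAT}_k$.

Let $g(0)=0$. To obtain $g(n+1)$, run $n$ steps of a fixed exhaustive search for a witness to requirement $g(n)$. The search looks up values of $g$ by unary arguments, so it needs only $g(0),\dots,g(n)$. Increase $g$ by one iff a witness is found. Then $g$ is computable in polynomial time, $k'$ is a budget, and $\mathrm{SAT}_{k'}\le_T\mathrm{SAT}_k$.

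Suppose that $g$ is eventually equal to $j$. Then requirement $j$ has no witness. Note that finitely many values of $n$ admit only systems of bounded size. If $j$ is even, then $\mathrm{SAT}_{k'}\in\mathrm P$ and $k'=k$ almost everywhere. If $j$ is odd, then $k'=0$ almost everywhere and $\mathrm{SAT}_k\le_T\mathrm{SAT}_{k'}$. Both cases give $\mathrm{SAT}_k\in\mathrm P$, a contradiction. So every requirement is met. □

**Corollary 5.3** *(no dichotomy) If $\mathrm P\ne\mathrm{NP}$, there are simple hypotheses whose coverage problems form an infinite strictly descending chain under $\le_T$. Each of these problems is in NP, is outside P even for one-atom observations, and is not NP-hard under Turing reductions.*

*Proof* Start from $k(n)=n$ and iterate Lemma 5.2. Apply Theorem 5.1 to each new budget. □

**Corollary 5.4** *(no effective characterization) If $\mathrm P\ne\mathrm{NP}$, the set of simple hypotheses $H$ with $\mathrm{Brave}(H)\in\mathrm P$ is not recursively enumerable, and neither is its complement.*

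*Proof* Given a Turing machine $M$, let $k(n)=n$ if $M$ halts on the empty input within $n$ steps, and $k(n)=0$ otherwise. Then $\mathrm{Brave}(H_k)\in\mathrm P$ iff $M$ does not halt. For the budget $n-k(n)$, coverage is in P iff $M$ halts. □

Hence, unless P = NP, no effectively described language bias consists of exactly the simple hypotheses with a tractable brave test. Table 1 collects the results.

**Table 1** Coverage for a fixed guarded monadic hypothesis

| Setting | Observation | Complexity |
|---|---|---|
| Explanatory induction | ground literals | P or coNP-complete |
| Learning from satisfiability | ground literals | P or NP-complete |
| Brave induction | ground clauses | P or NP-hard |
| Brave induction | ground atoms, or ground literals | infinitely many intermediate degrees, if P ≠ NP |

## 6 Circumscription over Finite Domains

Let $(D,\le)$ be a finite partial order and $\Gamma$ a finite set of relations on $D$. An instance of *minimal inference* consists of constraints from $\Gamma$, a partition of the variables into *minimized*, *varying* and *fixed* ones, and a query $x_1\ne d_1\vee\dots\vee x_r\ne d_r$.

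A solution is *minimal* if no solution agrees with it on the fixed variables and is strictly smaller, in the product order, on the minimized ones. The question is whether all minimal solutions satisfy the query. Its complement asks whether a given partial assignment extends to a minimal solution. In the *basic* problem all variables are minimized.

**Theorem 6.1** *(minimal inference) Let $k$ be a budget.*

1. *There are a finite partial order and a finite $\Gamma$, consisting of one binary relation and unary relations, for which both the general and the basic problem are $\equiv_T\mathrm{SAT}_k$.*
2. *There are a finite linear order and a finite $\Gamma'$ for which the basic problem is $\equiv_T\mathrm{SAT}_k$.*

*If $\mathrm P\ne\mathrm{NP}$, each of these settings therefore contains problems that are neither in P nor coNP-hard.*

*Proof* (1) Let $\Pi=\Pi_k'$, with $\mathcal U$ as in Section 3.2. Let $D$ consist of the subsets of $\mathcal U$ and two further values $\top_0,\top_1$. The only strict inequalities are $A<\top_i$ for $b_i\in A$.

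Each background predicate gives one relation. It contains all tuples over $\{\top_0,\top_1\}$. It also contains the tuples of subsets that satisfy, with $goal$ false, every clause of $\Pi$ having that background predicate. A set of constraints is then a database $B$.

Unconstrained variables are trivial, and minimality is decided componentwise. So let $B$ be connected. A solution uses only subsets or only top values.

Solutions of the first kind are the quiet sets. All of them are minimal, and extending a partial assignment to one is a Horn satisfiability problem.

A solution of the second kind has the form $c\mapsto\top_{f(c)}$. It is minimal if some variable is fixed or none is minimized. Otherwise it is non-minimal iff some quiet set contains $b_{f(c)}(c)$ for every minimized $c$. Let $B_0$ consist of the facts whose arguments are all minimized. Since each clause of $\Pi$ has a bit atom on every variable, such a quiet set exists iff $\Pi$ does not accept $(B_0,f)$.

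Thus the general problem reduces to $\mathrm{Poss}(\Pi)$, and hence to $\mathrm{SAT}_k$. Conversely, let all variables of a connected $B$ be minimized. Then $(B,\emptyset)\in\mathrm{Poss}(\Pi)$ iff a chosen variable takes the value $\top_0$ or $\top_1$ in some minimal solution. Apply Proposition 4.8 and Lemma 3.1.

(2) Let $\le_1,\dots,\le_e$ be the linear extensions of $\le$. Their intersection is $\le$. Order $D\times\{1,\dots,e\}$ first by the second coordinate, and within the $j$th copy by $\le_j$. Obtain $\Gamma'$ by replacing each entry $a$ of each tuple by the block $(a,1),\dots,(a,e)$. An instance over $\Gamma$ is translated by replacing each variable with a block of variables.

Conversely, consider an instance over $\Gamma'$, and set aside its unconstrained variables. If a variable occurs at two different offsets within blocks, there is no solution. Otherwise form the classes of the equivalence relation generated by sharing a block. The solutions correspond bijectively to those of an instance over $\Gamma$ on these classes. Each class contains variables of every offset, so this bijection is an order isomorphism. A partial assignment either is contradictory or translates to one on the classes.

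The last assertion follows from Lemma 5.2. □

## 7 Discussion

### 7.1 Learning Answer Set Programs

Sakama and Inoue (2009) and Law *et al.* (2018) determine the complexity of verification when a propositional hypothesis is part of the input. We instead fix a first-order hypothesis and vary the data.

Our hypotheses are disjunctive programs without negation, so their minimal models are their answer sets. A pair $(B,O)$ is a context-dependent partial interpretation in the sense of Law *et al.* (2016), whose context consists of facts. Theorem 5.1 therefore applies to the coverage of positive examples in that framework as well.

### 7.2 Minimal Inference

The closest classifications are the Boolean trichotomies of Durand *et al.* (2012) and the finite-domain results of Nordh and Jonsson (2004) and Wrona (2017, 2019). The trichotomy of Wrona (2019) assumes that all unary relations are available in the knowledge base and that the linear order is part of the input. Our languages and orders satisfy neither assumption, so there is no conflict.

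Theorem 6.1 rules out a trichotomy, unless P = NP, for fixed partial orders and for the basic problem over fixed linear orders. It does not settle the case of a fixed linear order with varying and fixed variables.

### 7.3 Other Failures of Dichotomy

Feder and Vardi (1998) showed that several syntactic extensions of their logic for CSPs have no dichotomy unless P = NP. Jonsson *et al.* (2015) obtained NP-intermediate abduction problems using infinite constraint languages. Our languages are finite.

The closest constructions are those of Lutz and Wolter (2017) for description logics with functional roles, and of Lutz *et al.* (2019) for queries with closed roles. From that line of work we take the idea of testing a grid with a guessed colouring, so that defective inputs receive a trivial answer.

This idea alone is insufficient when the input may prescribe the colouring. What is new here is the treatment of arbitrary pinned parts. Lemma 4.2 confines all real choices to completely free columns. Lemmas 4.4–4.6 order the checks on those columns so that one completion is best, however the pinned elements are connected.

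### 7.4 Further Issues

Our databases contain no facts over defined predicates. Such facts could insert signals into columns, and the proof of Lemma 4.5 would then fail. We do not know whether a dichotomy holds when they are allowed. Arbitrary clauses cannot be allowed in observations, by Proposition 2.1(3).

The hypotheses $H_k$ are recursive and have many unary predicates. Non-recursive hypotheses such as those of Example 1.1 may still admit a classification.

## 8 Conclusion

Brave induction differs from learning from satisfiability only in requiring the witnessing model to be minimal. For fixed guarded monadic hypotheses and observations made of ground literals, this requirement destroys the complexity dichotomy, unless P = NP. Under that assumption, infinitely many intermediate degrees occur with two variables and one binary predicate, and the tractable hypotheses cannot be enumerated. Any effective bias that guarantees efficient brave coverage must then exclude some tractable hypotheses.

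## References

Bienvenu, M., ten Cate, B., Lutz, C. and Wolter, F. (2014). Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. *ACM Transactions on Database Systems*, 39(4).

Bulatov, A. A. (2017). A dichotomy theorem for nonuniform CSPs. In: *Proceedings of the 58th IEEE Symposium on Foundations of Computer Science* (pp. 319–330).

Durand, A., Hermann, M. and Nordh, G. (2012). Trichotomies in the complexity of minimal inference. *Theory of Computing Systems*, 50(3), 446–491.

Eiter, T. and Gottlob, G. (1995). On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence*, 15, 289–323.

Feder, T. and Vardi, M. Y. (1998). The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM Journal on Computing*, 28(1), 57–104.

Jonsson, P., Lagerkvist, V. and Nordh, G. (2015). Constructing NP-intermediate problems by blowing holes with parameters of various properties. *Theoretical Computer Science*, 581, 67–82.

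Ladner, R. E. (1975). On the structure of polynomial time reducibility. *Journal of the ACM*, 22(1), 155–171.

Law, M., Russo, A. and Broda, K. (2016). Iterative learning of answer set programs from context dependent examples. *Theory and Practice of Logic Programming*, 16(5–6), 834–848.

Law, M., Russo, A. and Broda, K. (2018). The complexity and generality of learning answer set programs. *Artificial Intelligence*, 259, 110–146.

Lutz, C., Seylan, I. and Wolter, F. (2019). The data complexity of ontology-mediated queries with closed predicates. *Logical Methods in Computer Science*, 15(3).

Lutz, C. and Wolter, F. (2017). The data complexity of description logic ontologies. *Logical Methods in Computer Science*, 13(4).

Nordh, G. and Jonsson, P. (2004). An algebraic approach to the complexity of propositional circumscription. In: *Proceedings of the 19th IEEE Symposium on Logic in Computer Science* (pp. 367–376).

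Sakama, C. and Inoue, K. (2009). Brave induction: a logical framework for learning from incomplete information. *Machine Learning*, 76(1), 3–35.

Tovey, C. A. (1984). A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1), 85–89.

Wrona, M. (2017). Minimal inference problem over finite domains: the landscape of complexity. In: *Proceedings of the 14th International Conference on Logic Programming and Nonmonotonic Reasoning*, Springer.

Wrona, M. (2019). The complexity of minimal inference problem for conservative constraint languages. *ACM Transactions on Computational Logic*, 20(2).

Zhuk, D. (2020). A proof of the CSP dichotomy conjecture. *Journal of the ACM*, 67(5).
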